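# Gray-box Learning of Serial Compositions of Mealy Machines: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known Mealy machine $A$ feeds its output to an unknown Mealy machine $B$, and only their composition can be queried. Abel and Reineke showed that a minimum-size model of $B$ can be learned with at most $|B|$ equivalence queries, however large $A$ is. We prove this theorem with a single loop and one application of the pigeonhole principle. Separately, we give upper and lower bounds on the number of output queries that such a learner needs.

## 1 Introduction

Active learning builds a model of a system from two kinds of questions. An output query asks for the response to one input. An equivalence query asks whether a proposed model is correct, and is usually much more expensive. When part of the system is already known, one would like the number of equivalence queries to depend only on the unknown part.

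Abel and Reineke [1] achieved this for the serial composition of a known machine $A$ with an unknown machine $B$. Their learner makes output queries until all smallest machines that fit the answers behave alike behind $A$. A counterexample then refutes all of these machines at once, so each hypothesis is larger than the one before. To maintain this invariant, they use observation tables and partitions of their rows, subject to four conditions: consistency, closedness, input-completeness, and uniqueness.

We show that the theorem does not need this invariant. If the smallest correct model has $m$ states, it suffices that the $m$-th hypothesis is correct, and nothing has to be gained from the earlier rejections. Our learner therefore never compares two candidates and never reads a counterexample.

The whole proof is in Section 3 and uses no earlier result. Like the original, the theorem places no bound on output queries or running time. Section 4, on which the proof does not depend, takes up the number of output queries, a question left open in [1].

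## 2 Problem statement

We first fix notation and then state the theorem.

### 2.1 Basic notions

**Definition 1 (Mealy Machine).** *A Mealy machine $M$ consists of finite non-empty sets $Q_M$, $I_M$, $O_M$ of states, inputs, and outputs, an initial state, and a transition function $Q_M\times I_M\to Q_M\times O_M$.*

We write $|M|$ for the number of states. For $x\in I_M^*$, we write $M(x)$ for the output word, of the same length as $x$, that $M$ produces from its initial state.

**Definition 2 (Serial Composition).** *Let $O_A\subseteq I_B$. The machine $B\circ A$ has state set $Q_A\times Q_B$ and, in each step, passes the output of $A$ to $B$. Thus $(B\circ A)(x)=B(A(x))$.*

**Definition 3 (Right-equivalence).** *A machine $H$ is right-equivalent to $B$ in the context of $A$ if $H(A(x))=B(A(x))$ for all $x\in I_A^*$.*

### 2.2 The gray-box learning problem

The learner is given $A$ and the alphabets of $B$, but no bound on $|B|$. It can access $C=B\circ A$ in two ways. An *output query* for a word $x$ returns $C(x)$. An *equivalence query* for a machine $M$ is accepted if $M(x)=C(x)$ for all $x$, and otherwise returns a word on which the two differ.

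Throughout, $B^*$ is a smallest machine that is right-equivalent to $B$ in the context of $A$, and $m=|B^*|\le |B|$. The following is the main result of [1], stated there in the abstract and in Sections 1 and 2.2.

**Theorem 1 (Abel and Reineke).** *There is an algorithm that, for all $A$ and $B$, terminates with a minimum-size machine right-equivalent to $B$ in the context of $A$, using output queries and at most $m\le|B|$ equivalence queries on $C$.*

## 3 Approach

### 3.1 Inference algorithm

> **Algorithm 1.** For $n=1,2,3,\dots$:
>
> 1. Make an output query for every word of length at most $|A|\,n^2$.
> 2. Find a smallest machine $H$ with $H(A(x))=C(x)$ for all these words $x$.
> 3. Make an equivalence query for $H\circ A$. If it is accepted, return $H$.

Step 2 tries, for $s=1,2,\dots$, the finitely many machines with states $1,\dots,s$ over the alphabets of $B$.

### 3.2 Correctness

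*Proof of Theorem 1.* The machine $B^*$ passes the test in Step 2, so in every round this step terminates with $|H|\le m$. An accepted $H$ is right-equivalent to $B$, and hence of minimum size. Each round makes one equivalence query, so it remains to show that round $m$, if it is reached, ends with acceptance.

Suppose it does not, and let $x$ be a shortest word with $H(A(x))\ne B^*(A(x))$. These two outputs differ in their last symbol, and $|x|>|A|\,m^2$ by Step 2. Run $A$ on $x$ and feed its output to both $H$ and $B^*$. Each of the $|x|$ proper prefixes of $x$ takes the three machines to one of at most $|A|\,m^2$ triples of states. So $x=uvw$, where $v$ and $w$ are non-empty and $u$ and $uv$ lead to the same triple. But then $H(A(uw))$ and $B^*(A(uw))$ also differ in their last symbol, although $uw$ is shorter than $x$. This is a contradiction. ∎

The same proof shows that any round with $n\ge m$ ends with acceptance, whichever rounds came before it. Letting $n$ run through $1,3,7,15,\dots$ therefore improves the bound.

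**Corollary 1.** *Theorem 1 holds with $\lceil\log_2(m+1)\rceil$ equivalence queries.*

## 4 The number of output queries

Algorithm 1 can make exponentially many output queries in $|A|$. This section shows that the dependence on $A$ can be removed. It also shows that every deterministic learner with at most $|B|$ equivalence queries, including that of [1], needs exponentially many output queries in $|I_B|$ in the worst case.

### 4.1 An upper bound

We use the generalized halving method of Bshouty et al. [5]. Let $k=|I_B|$ and $\ell=|O_B|\ge2$.

**Theorem 2.** *Theorem 1 holds with at most $m$ equivalence queries and $(m\ell)^{O(k)}$ output queries.*

*Proof.* We proceed in stages $r=1,2,\dots$. In stage $r$, put $n=2^r-1$ and $t=(n\ell)^{4k}$. Let $V$ initially consist of all $N=(n\ell)^{nk}=t^{n/4}$ machines with states $1,\dots,n$ and initial state $1$.

Let $M_V$ be the product machine that runs all members of $V$ and outputs, in each step, a most frequent one of their output symbols. Call a non-empty word $x$ *contested* if at least $|V|/t$ members of $V$ differ from $M_V$ in their last output on $A(x)$. A search through the reachable transitions of $M_V\circ A$ finds such a word if there is one. While $V\neq\emptyset$, we do the following.

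- If some word $x$ is contested, we query $x$ and delete the members of $V$ that contradict the answer. No symbol is the last output of more than $(1-1/t)|V|$ members, so at most that many survive.
- Otherwise, we make an equivalence query for $M_V\circ A$, and stop if it is accepted. If it is not, we query the counterexample and again delete the members that contradict the answer. The last output of $M_V\circ A$ is wrong on some prefix of the counterexample. This prefix is not contested, so fewer than $|V|/t$ members survive.

Hence a stage has at most $t\ln N+1$ steps of the first kind and at most $\lceil n/4\rceil$ of the second.

If $n\ge m$, then $V$ contains a copy of $B^*$ padded with unreachable states. This copy is never deleted, so the stage ends with acceptance. The last stage $r$ thus satisfies $2^{r-1}\le m$, and the number of equivalence queries is at most
$$\sum_{i=1}^{r}\left\lceil \frac{2^i-1}{4}\right\rceil=2^{r-1}\le m .$$
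There are at most $m$ stages, each with $n<2m$, so the number of output queries is $(m\ell)^{O(k)}$.

After acceptance we hold a machine equivalent to $C$. We run Algorithm 1 and answer its queries ourselves from this machine, which yields a minimum-size result. ∎

### 4.2 A lower bound

We let $A$ turn the few states of $B$ into more independent combination locks than the learner has equivalence queries.

**Theorem 3.** *For all $n\ge2$ and $d\ge1$, there are a machine $A$ with $O(dn^2)$ states and a family of machines $B$ with $n+1$ states, $2d+3$ inputs, and two outputs, such that the following holds. Any deterministic algorithm that learns every member up to right-equivalence with at most $n+1$ equivalence queries makes at least $n^d-n-2$ output queries on some member.*

*Proof.* A *lock* is a pair $(g,j)\in\{0,1\}\times\mathbb Z_n$. A member $B_f$ of the family is given by a *key* $f(g,j)\in\mathbb Z_n^d$ for each lock. Its states are $\mathbb Z_n$ and a sink, and it starts in $0$. Its inputs act on $q\in\mathbb Z_n$ as follows:

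- $s$ leads to $q+1$;
- $a_{g,i}$ leads to $-f(g,q)_i$, for $g\in\{0,1\}$ and $1\le i\le d$;
- $c$ leads to $0$ if $q=0$, and to the sink otherwise;
- $o$ stays in $q$.

The output is $1$ when $o$ is read outside the sink, and $0$ in all other cases. Let $L$ be the set of prefixes of the words
$$(s^j a_{g,1}s^{z_1}c)\,(s^j a_{g,2}s^{z_2}c)\cdots(s^j a_{g,d}s^{z_d}c)\,o^h,$$
where $g\in\{0,1\}$, $0\le j<n$, $z_i\ge0$, and $h\ge 1$. Such a word *tries* the key $z \bmod n$ on the lock $(g,j)$: its letters $o$ produce $1$ exactly if $z\equiv f(g,j) \pmod n$. All other outputs on $L$ are $0$.

A deterministic automaton with $O(dn^2)$ states recognizes $L$ by storing $g$, $j$, the block number $i$, and the position within $s^ja_{g,i}$. Let $A$ run this automaton, copying each input letter that continues a word of $L$ and replacing any other letter by one that does. Then $A$ outputs only words of $L$, and $A(x)=x$ for $x\in L$. In particular, an output query tries at most one key on one lock.

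An adversary keeps a non-empty set of possible keys for each lock, initially $\mathbb Z_n^d$. If an output query tries the only remaining key of a lock, the lock opens. Any other attempt fails, and the tried key is deleted. For an equivalence query, the adversary picks a lock with at least two possible keys and a word $x$ that tries one of them, say $z$. If the last output of the hypothesis on $x$ is $1$, it deletes $z$. Otherwise, it shrinks the set of this lock to $\{z\}$. Either way, it returns $x$ as a counterexample. Every choice of remaining keys agrees with all answers given.

Suppose that the learner never makes more than $n^d-n-3$ output queries, and hence at most $n^d-2$ queries in all. At most $n+1<2n$ of these shrink a set as just described, and each of the others deletes at most one key. So some lock always has at least two possible keys. The adversary can therefore always answer. When the learner stops, two machines that are not right-equivalent to each other remain possible, and its result is wrong for one of them. ∎

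For binary outputs, the exponent in Theorem 2 is thus optimal up to a constant factor. Already for $|B|=3$ and $|A|=O(d)$, a learner may need $2^d-4$ output queries.

## 5 Related work

Theorem 1 is due to Abel and Reineke [1], who build on Angluin's $L^*$ algorithm [2]. Berthon et al. [4, Theorem 6] prove a counterpart for subsequential transducers with the same strategy of eliminating competing minimal candidates. They too leave the number of membership queries open.

The simplest earlier argument that we know is the table-free outline of this strategy at the start of Section 4 of [1]. To complete it, one needs a procedure that decides right-equivalence and produces distinguishing words, a termination argument for the inner elimination loop, and an argument that each counterexample raises the minimum size. The first of these already rests on the finiteness of a product machine. Our proof uses this finiteness directly and dispenses with the procedure, the inner loop, and the progress argument.

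The ingredients of our proof are classical. Length bounds for distinguishing experiments go back to Moore [10], identification by enumeration to Gold [6], and inference from all words up to a given length to Trakhtenbrot and Barzdin [11]. Larrauri and Bloem [7] shorten distinguishing words in a similar way to prove test suites complete for the right machine of a composition, given a bound on its size. Our contribution in Section 3 is the observation that these ingredients already give Theorem 1.

The method behind Theorem 2 comes from [5], and combination locks from [10]. Balcázar et al. [3] study the trade-off between the two kinds of queries for black-box automata. Moeller et al. [9] and Laumen et al. [8] learn minimal automata when the set of relevant words is not known in advance. The bound on equivalence queries proved in [8] is exponential in the size of the result.

## 6 Discussion and future work

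The bound of $|B|$ equivalence queries follows from two facts: a smallest machine that fits the observations is never too large, and a small machine that is wrong is wrong on a short input.

Our proof concerns this learnability theorem. It does not analyze the table-based implementation in [1], whose additional structure is what makes it perform well on benchmarks, and our algorithms are not intended for practical use. The learner of Theorem 2 also submits very large hypotheses. We do not know whether its bounds can be met when every hypothesis must have the form $H\circ A$ with $|H|\le m$.

## References

1. Abel, A., Reineke, J.: Gray-box learning of serial compositions of Mealy machines. In: NASA Formal Methods. pp. 272–287. Springer (2016)
2. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation 75(2), 87–106 (1987)
3. Balcázar, J.L., Díaz, J., Gavaldà, R., Watanabe, O.: The query complexity of learning DFA. New Generation Computing 12, 337–358 (1994)
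4. Berthon, R., Boiret, A., Pérez, G.A., Raskin, J.F.: Active learning of sequential transducers with side information about the domain. arXiv:2104.11758 (2021)
5. Bshouty, N.H., Goldman, S.A., Hancock, T.R., Matar, S.: Asking questions to minimize errors. In: COLT (1993)
6. Gold, E.M.: Language identification in the limit. Information and Control 10(5), 447–474 (1967)
7. Larrauri, A., Bloem, R.: Conformance testing of Mealy machines under input restrictions. arXiv:2206.07441 (2022)
8. Laumen, J., Snel, L., Vaandrager, F.: An $L^\#$ based algorithm for active learning of minimal separating automata. arXiv:2605.15294 (2026)
9. Moeller, M., Wiener, T., Solko-Breslin, A., Koch, C., Foster, N., Silva, A.: Automata learning with an incomplete teacher. In: ECOOP (2023)
10. Moore, E.F.: Gedanken-experiments on sequential machines. In: Automata Studies, pp. 129–153. Princeton University Press (1956)
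11. Trakhtenbrot, B.A., Barzdin, Ya.M.: Finite Automata: Behavior and Synthesis. North-Holland (1973)
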